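# A short proof of the linear convergence of FROST

Claude

*Autonomous unpublished manuscript*

**Abstract.** FROST, due to Xin, Xi, and Khan, minimizes a sum of smooth and strongly-convex functions over a directed graph, using row-stochastic weights and uncoordinated step-sizes. Its linear convergence was proved by coupling three error recursions and then treating the resulting system under a decaying perturbation. We give a shorter proof that uses none of these recursions. One algebraic identity shows that the map from gradients to iterates is that of centralized gradient descent, plus a filter whose gain is of the order of the largest step-size. Completing a square then gives linear convergence. We recover the original theorem, with its full step-size range and its rate, and obtain a step-size bound that does not involve the strong-convexity constant.

## I. Introduction

This paper concerns a network of $n$ agents that seek the minimizer of
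$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^p,$$
when agent $i$ can evaluate only $\nabla f_i$ and hears only from its neighbors. Distributed gradient descent [1] needs diminishing step-sizes to solve this problem exactly. Gradient tracking [2]–[5] allows constant step-sizes and converges linearly for smooth and strongly-convex objectives.

Over directed graphs, most tracking methods use column-stochastic weights [5]–[8], which require the agents to know their out-degrees. Mai and Abed [9] avoided this requirement with row-stochastic weights and a running estimate of the Perron eigenvector. Ref. [10] added gradient tracking to their method, and Xin, Xi, and Khan [11] extended it to uncoordinated step-sizes under the name FROST. The main theorem of [11] gives an explicit linear rate whenever the largest step-size is positive and below an explicit bound. The other step-sizes may be zero.

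We give a simpler proof of that theorem. The idea is to solve the linear part of the algorithm exactly before estimating anything. The solution is a centralized recursion with step-size $n\boldsymbol\pi^\top\boldsymbol\alpha$, where $\boldsymbol\pi$ is the Perron eigenvector and $\boldsymbol\alpha$ collects the step-sizes, plus a small correction. The proof then needs no recursion for the consensus error or the tracking error, no specially constructed contraction norm, and no spectral radius. It consists of two lemmas and Theorem 1, and relies on two textbook facts: the Perron–Frobenius theorem and the co-coercivity inequality for strongly-convex functions. Theorem 2 checks that the constants of [11] satisfy the hypothesis of Theorem 1.

**Notation:** Vectors are bold and matrices are capitalized. We write $\mathbf 1_n$ for the all-ones vector, $\mathbf e_i$ for the $i$th coordinate vector, $I$ for an identity matrix, and $\otimes$ for the Kronecker product. The Euclidean norm and its operator norm are both written $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. For a matrix $X$, $\operatorname{diag}(X)$ is its diagonal part; for a vector $\mathbf u$, $\operatorname{diag}(\mathbf u)$ is the diagonal matrix it defines. Inequalities between vectors are entrywise.

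Section II lists the assumptions, Section III reviews earlier proofs and the ideas we borrow, and Section IV recalls FROST. Section V contains the proof, and Section VI concludes.

## II. Problem Formulation

The $n\ge2$ agents are the nodes of a directed graph $\mathcal G$. The set $\mathcal N_i^{\rm in}$ consists of agent $i$ and the agents it hears from. Our assumptions are those of [11].

**Assumption 1.** $\mathcal G$ is strongly-connected.

**Assumption 2.** There are constants $0<\mu\le l$ such that every $f_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly-convex and has an $l$-Lipschitz gradient.

**Assumption 3.** The agents know their own labels $1,\dots,n$.

Assumption 3 is needed only to implement the algorithm. By Assumption 2, $F$ has a unique minimizer $\mathbf x^*$, and $\sum_i\nabla f_i(\mathbf x^*)=\mathbf 0$.

## III. Related Work

### A. Proofs using a system of inequalities

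Following Qu and Li [4], the standard argument bounds the consensus error, the optimality gap, and the tracking error in terms of one another. It then shows that the resulting $3\times3$ matrix has spectral radius less than one [6]–[8], [10]; see [12] for a survey. For FROST, eigenvector estimation adds a perturbation that depends on the iterates. Ref. [11] uses ten lemmas to set up and analyze the system, and refers to [10] for the perturbation, where a further lemma of Polyak is applied. With the exact eigenvector in place of its estimate, FROST becomes a form of the $\mathcal{AB}$ algorithm [13]. That observation leaves the estimation error untreated, and the analysis in [13] is again a system of inequalities.

### B. Proofs using norms of sequences

Nedić, Olshevsky, and Shi [5] chain several error sequences together by a small-gain argument; see [14] for uncoordinated step-sizes. We borrow their use of exponentially weighted norms over a finite horizon. Liang et al. [15] bound convolutions with powers of a row-stochastic matrix, as we do, in order to control consensus errors for nonconvex stochastic problems.

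### C. Proofs using transfer functions

The last step of our proof is an elementary instance of the conic-sector argument behind the circle criterion [16]. For its use in optimization, see [17], [18]. Han [19] and Van Scoy and Lessard [20] factor distributed algorithms into a centralized method and consensus estimators. Comparing the iterates with a virtual sequence is also familiar from perturbed iterate analysis [21].

The work closest in method is that of Tian, Chai, and Xu [22], who obtain exact worst-case rates for gradient tracking over undirected graphs with a common step-size. They diagonalize the transfer matrix, one mode of which is centralized gradient descent. This reduction is unavailable for FROST: the weight matrix need not be diagonalizable or commute with the step-size matrix, and the scaling of the gradients varies with time. Our contribution is the additive splitting in Lemma 2, which requires no diagonalization, and the proof that results from it.

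## IV. The Algorithm using Row-stochastic Weights

Let $\underline A=\{a_{ij}\}$ be row-stochastic, with $a_{ij}>0$ exactly when $j\in\mathcal N_i^{\rm in}$. In FROST [11], agent $i$ picks a step-size $\alpha_i\ge0$ and any $\mathbf x_0^i\in\mathbb R^p$. It sets $\mathbf y_0^i=\mathbf e_i$ and $\mathbf z_0^i=\nabla f_i(\mathbf x_0^i)$, and iterates
$$
\begin{aligned}
\mathbf y_{k+1}^i&=\sum_j a_{ij}\mathbf y_k^j,\\
\mathbf x_{k+1}^i&=\sum_j a_{ij}\mathbf x_k^j-\alpha_i\mathbf z_k^i,\\
\mathbf z_{k+1}^i&=\sum_j a_{ij}\mathbf z_k^j+\frac{\nabla f_i(\mathbf x_{k+1}^i)}{[\mathbf y_{k+1}^i]_i}-\frac{\nabla f_i(\mathbf x_k^i)}{[\mathbf y_k^i]_i}.
\end{aligned}
$$
The divisions are well defined because $[\mathbf y_k^i]_i=[\underline A^k]_{ii}\ge a_{ii}^k>0$.

Stack the local variables and gradients into $\mathbf x_k,\mathbf z_k,\nabla\mathbf f(\mathbf x_k)\in\mathbb R^{np}$, and put
$$A=\underline A\otimes I_p,\qquad D=\operatorname{diag}(\boldsymbol\alpha)\otimes I_p,\qquad \widetilde Y_k=\operatorname{diag}(A^k),\qquad \mathbf g_k=\widetilde Y_k^{-1}\nabla\mathbf f(\mathbf x_k).$$
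The algorithm becomes
$$\mathbf x_{k+1}=A\mathbf x_k-D\mathbf z_k,\qquad \mathbf z_{k+1}=A\mathbf z_k+\mathbf g_{k+1}-\mathbf g_k,\qquad \mathbf z_0=\mathbf g_0.\tag{1}$$

## V. Convergence Analysis

The matrix $\underline A$ is primitive. By the Perron–Frobenius theorem [23, Ch. 8], there is a positive vector $\boldsymbol\pi$ with $\boldsymbol\pi^\top\underline A=\boldsymbol\pi^\top$ and $\boldsymbol\pi^\top\mathbf 1_n=1$, and there are constants $C>0$ and $\sigma\in(0,1)$ such that
$$\|A^k-P\|\le C\sigma^k\quad\text{for all }k\ge0,\qquad\text{where }P=\mathbf 1_n\boldsymbol\pi^\top\otimes I_p.\tag{2}$$
Fix any such $C$ and $\sigma$, and define
$$
\begin{gathered}
\Pi=\operatorname{diag}(\boldsymbol\pi)\otimes I_p,\qquad U=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_p,\qquad \tau=\|A-I\|,\\
\pi_-=\min_i\pi_i,\qquad \overline\alpha=\max_i\alpha_i,\qquad \eta=n\boldsymbol\pi^\top\boldsymbol\alpha.
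\end{gathered}
$$
Then $n\pi_-\overline\alpha\le\eta\le n\overline\alpha$, the matrix $U$ is an orthogonal projector, and
$$AP=PA=UP=P,\qquad P\Pi^{-1}=nU,\qquad nPDU=\eta U.\tag{3}$$
For $q\in(\sigma,1]$, set
$$\Gamma_q=\frac{C}{q-\sigma},\qquad \gamma_q=\overline\alpha\,\Gamma_q\Big(n+\frac{1+\tau\Gamma_q}{\pi_-}\Big).$$

Since $\underline A\mathbf 1_n=\mathbf 1_n$, Eq. (1) is unchanged by a translation of $\mathbb R^p$. In the lemmas and proofs we therefore take $\mathbf x^*=\mathbf 0$, and write
$$\mathbf h_k=\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\mathbf 0).$$

### A. Auxiliary relations

The first lemma restates a standard inequality.

**Lemma 1.** *For every $\theta\in\mathbb R$ and every $k$,*
$$\|\mathbf x_k-\theta\mathbf h_k\|\le\max\Big\{\frac1\mu-\theta,\ \theta-\frac1l\Big\}\|\mathbf h_k\|.$$
*In particular, $\|\mathbf x_k\|\le\|\mathbf h_k\|/\mu$.*

*Proof.* By [24, Thm. 2.1.12], a $\mu$-strongly-convex function $f$ with $l$-Lipschitz gradient satisfies
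$$(\mu+l)\langle\nabla f(\mathbf u)-\nabla f(\mathbf u'),\mathbf u-\mathbf u'\rangle\ge\mu l\|\mathbf u-\mathbf u'\|^2+\|\nabla f(\mathbf u)-\nabla f(\mathbf u')\|^2.$$
Apply this to $f_i$ at $\mathbf x_k^i$ and $\mathbf 0$, sum over $i$, and divide by $\mu l$. The result is equivalent to
$$\Big\|\mathbf x_k-\tfrac12\big(\tfrac1\mu+\tfrac1l\big)\mathbf h_k\Big\|\le\tfrac12\big(\tfrac1\mu-\tfrac1l\big)\|\mathbf h_k\|.$$
The triangle inequality gives the claim. ∎

We identify a sequence $(\mathbf u_k)$ with the formal series $\mathbf u=\sum_{k\ge0}\mathbf u_kt^k$. A single vector, such as $\mathbf x_0$, is a series with only a constant term. Each coefficient of a product of series is a finite sum, so no convergence is presumed.

Fix $q\in(\sigma,1)$. For a vector series $\mathbf u$ and a matrix series $M$, let
$$\|\mathbf u\|_K=\Big(\sum_{k=0}^Kq^{-2k}\|\mathbf u_k\|^2\Big)^{1/2},\qquad |M|=\sum_{k\ge0}q^{-k}\|M_k\|.$$
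Since $\|t\mathbf u\|_K\le q^{-1}\|\mathbf u\|_K$, the triangle inequality gives
$$\|M\mathbf u\|_K\le|M|\,\|\mathbf u\|_K,\qquad |MM'|\le|M|\,|M'|.\tag{4}$$

Define $R=\sum_{k\ge0}(A^k-P)t^k$ and $T=(1-t)(I-tA)^{-1}$. Then
$$(I-tA)^{-1}=\frac{P}{1-t}+R,\qquad T=P+(1-t)R=I+t(A-I)R.\tag{5}$$
The last form follows from $(1-t)I=(I-tA)+t(A-I)$ and $(A-I)P=0$. Summing the geometric series in Eq. (2), we get
$$|tR|\le\Gamma_q,\qquad |T|\le1+\tau\Gamma_q.\tag{6}$$

### B. Input-output relationship

We now solve Eq. (1) for $\mathbf x$ in terms of $\mathbf h$. Write $\mathbf g_k=\Pi^{-1}\mathbf h_k+\mathbf b+\mathbf r_k$, where
$$\mathbf b=\Pi^{-1}\nabla\mathbf f(\mathbf 0),\qquad \mathbf r_k=(\widetilde Y_k^{-1}-\Pi^{-1})\nabla\mathbf f(\mathbf x_k).$$
The initial condition and the eigenvector estimation will enter only through the series
$$\mathbf w=\mathbf x_0-tD(R\mathbf b+T\mathbf r).$$

**Lemma 2.** *There are a vector series $\mathbf v$ and a matrix series $E$ with $|E|\le\gamma_q$ such that*
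$$\mathbf x=\mathbf v-E\mathbf h+R\mathbf w,\qquad \mathbf v=tU(\mathbf v-\eta\mathbf h)+P\mathbf w.\tag{7}$$

*Proof.* Eq. (1) says that $(I-tA)\mathbf x=\mathbf x_0-tD\mathbf z$ and $(I-tA)\mathbf z=(1-t)\mathbf g$. Optimality gives $P\mathbf b=nU\nabla\mathbf f(\mathbf 0)=\mathbf 0$. Hence
$$\mathbf z=T\Big(\Pi^{-1}\mathbf h+\frac{\mathbf b}{1-t}+\mathbf r\Big)=T\Pi^{-1}\mathbf h+R\mathbf b+T\mathbf r,$$
and therefore
$$\mathbf x=(I-tA)^{-1}\mathbf w-t(I-tA)^{-1}DT\Pi^{-1}\mathbf h.$$
By Eqs. (3) and (5), $T\Pi^{-1}=nU+(1-t)R\Pi^{-1}$, so
$$t(I-tA)^{-1}DT\Pi^{-1}=\frac{\eta t}{1-t}\,U+E,\qquad E=n(tR)DU+TD(tR)\Pi^{-1}.\tag{8}$$
Eqs. (4) and (6) give $|E|\le\gamma_q$. The first identity in Eq. (7) now holds with $\mathbf v=(P\mathbf w-\eta tU\mathbf h)/(1-t)$. The second follows from this definition and $U\mathbf v=\mathbf v$. ∎

Apart from $\mathbf w$, Lemma 2 says that $\mathbf v$ takes steps of size $\eta$ against the exact average of the local gradients, and that $\mathbf x$ differs from $\mathbf v$ by a filter of gain $O(\overline\alpha)$ applied to $\mathbf h$.

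### C. Main results

Theorem 1 proves linear convergence, and Theorem 2 recovers the statement in [11].

**Theorem 1.** *Let Assumptions 1–3 hold. If $q\in(\sigma,1)$ satisfies*
$$\frac{\eta}{1+q}<\frac1l-\gamma_q\qquad\text{and}\qquad\frac{\eta}{1-q}>\frac1\mu+\gamma_q,\tag{9}$$
*then there is a constant $m$ such that $\|\mathbf x_k-\mathbf 1_n\otimes\mathbf x^*\|\le mq^k$ for all $k$. Such a $q$ exists whenever*
$$0<\overline\alpha<\frac1l\left[\frac n2+\Gamma_1\Big(n+\frac{1+\tau\Gamma_1}{\pi_-}\Big)\right]^{-1}.\tag{10}$$

*Proof.* Let $N=\|\mathbf h\|_K$, which is nondecreasing in $K$. By Lemma 1, $\|\mathbf x\|_K\le N/\mu$, so it suffices to show that $N$ stays bounded. Suppose instead that $N\to\infty$ as $K\to\infty$.

We first show that $\mathbf w$ is negligible. By Eq. (2), the positive numbers $[\underline A^k]_{ii}$ are within $C\sigma^k$ of $\pi_i>0$. Thus $\|\mathbf r_k\|\le C'\sigma^k(1+\|\mathbf h_k\|)$ for some constant $C'$. Splitting the sum at any fixed index $j$ and using $\sigma<q$, we get
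$$\|\mathbf r\|_K\le O(1)+C'\sigma^jN.$$
Since $j$ is arbitrary, $\|\mathbf r\|_K=o(N)$. Eqs. (4) and (6) then give $\|\mathbf w\|_K=o(N)$.

Taking norms in Eq. (7) and using $\|U\|=1$, we obtain
$$\|\mathbf x-\mathbf v\|_K\le\gamma_qN+o(N),\qquad q\|\mathbf v\|_K\le\|\mathbf v-\eta\mathbf h\|_K+o(N).\tag{11}$$
The first inequality shows that $\|\mathbf v\|_K=O(N)$. With $\theta=\eta/(1-q^2)$, completing the square gives
$$\|\mathbf v-\eta\mathbf h\|_K^2-q^2\|\mathbf v\|_K^2=(1-q^2)\big(\|\mathbf v-\theta\mathbf h\|_K^2-q^2\theta^2N^2\big).$$
By the second inequality in Eq. (11), the left side is at least $-o(N^2)$. Together with the first inequality and Lemma 1, this yields
$$
\begin{aligned}
q\theta N-o(N)\le\|\mathbf v-\theta\mathbf h\|_K&\le\|\mathbf v-\mathbf x\|_K+\|\mathbf x-\theta\mathbf h\|_K\\
&\le\Big(\gamma_q+\max\Big\{\frac1\mu-\theta,\ \theta-\frac1l\Big\}\Big)N+o(N).
\end{aligned}
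$$
Divide by $N$ and let $K\to\infty$. Then either $(1+q)\theta\le1/\mu+\gamma_q$ or $(1-q)\theta\ge1/l-\gamma_q$. Since $(1\pm q)\theta=\eta/(1\mp q)$, each alternative contradicts Eq. (9). Hence $N$ is bounded.

Finally, Eq. (10) gives $\eta>0$ and $\eta/2+\gamma_1<1/l$. Both conditions in Eq. (9) then hold for all $q<1$ close enough to $1$. ∎

The bound in Eq. (10) depends only on $l$ and the weights. It involves neither $\mu$ nor the heterogeneity of the step-sizes, and one positive step-size suffices because it makes $\eta>0$. With $\gamma_q$ replaced by zero, Eq. (9) reads $q>\max\{1-\eta\mu,\ \eta l-1\}$, which is the classical rate of gradient descent with step-size $\eta$.

It remains to compare constants with [11]. The result there is expressed through a norm $\|\cdot\|_*$ on $\mathbb R^{np}$ and constants $\sigma\in(0,1)$, $c$, $d$ such that, for all $\mathbf u$,
$$\|A\mathbf u-P\mathbf u\|_*\le\sigma\|\mathbf u-P\mathbf u\|_*,\qquad\|\mathbf u\|\le c\|\mathbf u\|_*,\qquad\|\mathbf u\|_*\le d\|\mathbf u\|.\tag{12}$$
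Take any such norm and constants. Let $\epsilon=\|I-P\|$, $y=\sup_k\|A^k\|$, $\widetilde y=\sup_k\|\widetilde Y_k^{-1}\|$, $\lambda=\max\{|1-\eta\mu|,|1-\eta l|\}$, and
$$J_{\boldsymbol\alpha}=\begin{bmatrix}\sigma+a_1\overline\alpha&a_2\overline\alpha&a_3\overline\alpha\\ a_4\overline\alpha&\lambda&a_5\overline\alpha\\ a_6+a_7\overline\alpha&a_8\overline\alpha&\sigma+a_9\overline\alpha\end{bmatrix},$$
where
$$\begin{array}{lll}
a_1=cd\epsilon nl,&a_2=d\epsilon nl,&a_3=d^2\epsilon,\\
a_4=cnl,&a_5=yc,&a_6=cd\epsilon\widetilde yl\tau,\\
a_7=cd\epsilon\widetilde ynl^2,\quad&a_8=d\epsilon\widetilde ynl^2,\quad&a_9=d^2\epsilon\widetilde yl.
\end{array}$$

**Theorem 2** (the main theorem of [11]). *Let Assumptions 1–3 hold. Let $\delta_1,\delta_2,\delta_3>0$ satisfy*
$$\delta_1<\frac{(1-\sigma)\delta_3}{a_6},\qquad\delta_2>\frac{a_4\delta_1+a_5\delta_3}{\mu n\pi_-},$$
*and suppose that*
$$0<\overline\alpha<\min\left\{\frac{(1-\sigma)\delta_1}{a_1\delta_1+a_2\delta_2+a_3\delta_3},\ \frac{(1-\sigma)\delta_3-a_6\delta_1}{a_7\delta_1+a_8\delta_2+a_9\delta_3},\ \frac1{nl}\right\}.\tag{13}$$
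*Then $\rho(J_{\boldsymbol\alpha})<1$, and for every $\xi>0$ there is a constant $m$ such that, for all $k$,*
$$\|\mathbf x_k-\mathbf 1_n\otimes\mathbf x^*\|_*\le m\big(\max\{\rho(J_{\boldsymbol\alpha}),\sigma\}+\xi\big)^k.$$

*Proof.* Write $J=J_{\boldsymbol\alpha}$. Since $0<\eta l<1$, we have $\lambda=1-\eta\mu$. The hypotheses and $\eta\ge n\pi_-\overline\alpha$ give $J\boldsymbol\delta<\boldsymbol\delta$, row by row. The nonnegative matrix $J$ is thus a contraction in the norm $\max_i|u_i|/\delta_i$, so $\rho(J)<1$. By Theorem 1, it suffices to verify Eq. (9) for every $q$ with $\max\{\rho(J),\sigma\}<q<1$.

Iterating Eq. (12) shows that Eq. (2) holds with $C=cd\epsilon$. As $I-P$ is a nonzero projector, $C\ge\|I-P\|\ge1$, and so $\Gamma_q\ge1$. We also have $y\ge1$ and $\widetilde y\ge1/\pi_-$.

The vector $\mathbf u=\sum_{k\ge0}q^{-k}J^k\mathbf 1_3$ is positive and satisfies $J\mathbf u<q\mathbf u$. Scale it so that $nl(cu_1+u_2)=1$, and drop the nonnegative terms containing $a_3$ and $a_9$. Rows one, three, and two give, in that order,
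$$
\begin{aligned}
cu_1&>\overline\alpha\Gamma_q,\\
cu_3&>\Gamma_q\widetilde yl(\overline\alpha+\tau cu_1)\ge\overline\alpha\Gamma_q\,l(1+\tau\Gamma_q)/\pi_-,\\
(q-\lambda)u_2&>\overline\alpha(nl\,cu_1+y\,cu_3)\ge\overline\alpha l\gamma_q.
\end{aligned}
$$
In particular, $q>\lambda$ and $nlu_2=1-nl\,cu_1<1-\eta l$. Multiplying the last displayed line by $nl$ therefore gives
$$\eta l^2\gamma_q<(q-\lambda)(1-\eta l).\tag{14}$$

Since $q-\lambda<\eta\mu\le\eta l$, Eq. (14) implies $\eta<1/l-\gamma_q$, which gives the first condition in Eq. (9). It also implies $\eta\mu^2\gamma_q<q-\lambda$, that is,
$$1-q<\eta\mu(1-\mu\gamma_q)\le\frac{\eta\mu}{1+\mu\gamma_q}.$$
This is the second condition. ∎

The second bound in Eq. (13) and the condition on $\delta_2$ force
$$\overline\alpha<\frac{(1-\sigma)\pi_-}{cd\epsilon y\widetilde y}\cdot\frac{\mu}{l^2}.$$
For a fixed network, the admissible step-sizes in [11] are therefore $O(\mu/l^2)$, whereas Eq. (10) admits step-sizes of order $1/l$.

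## VI. Conclusions

We have proved the linear convergence of FROST from one identity, Eq. (8), which separates centralized gradient descent from the effect of the network. The directed graph and the uncoordinated step-sizes enter the rate condition through two numbers, the effective step-size $\eta$ and the gain $\gamma_q$. Eigenvector estimation contributes only a lower-order term. The resulting condition contains the step-size range and the rate of [11], and gives a step-size bound independent of the strong-convexity constant.

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[2] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *IEEE Conf. Decision and Control*, 2015, pp. 2055–2060.

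[3] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal and Information Processing over Networks*, vol. 2, no. 2, pp. 120–136, 2016.

[4] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control of Network Systems*, vol. 5, no. 3, pp. 1245–1260, 2018.

[5] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optimization*, vol. 27, no. 4, pp. 2597–2633, 2017.

[6] C. Xi, R. Xin, and U. A. Khan, "ADD-OPT: Accelerated distributed directed optimization," *IEEE Trans. Automatic Control*, vol. 63, no. 5, pp. 1329–1339, 2018.

[7] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Systems Letters*, vol. 2, no. 3, 2018.

[8] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," arXiv:1810.06653, 2018.

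[9] V. S. Mai and E. H. Abed, "Distributed optimization over weighted directed graphs using row stochastic matrix," in *American Control Conf.*, 2016, pp. 7165–7170.

[10] C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, "Linear convergence in optimization over directed graphs with row-stochastic matrices," *IEEE Trans. Automatic Control*, 2018; arXiv:1611.06160.

[11] R. Xin, C. Xi, and U. A. Khan, "FROST – Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169, 2018.

[12] R. Xin, S. Pu, A. Nedić, and U. A. Khan, "A general framework for decentralized optimization with first-order methods," arXiv:2009.05837, 2020.

[13] R. Xin and U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," arXiv:1808.02942, 2018.

[14] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," in *American Control Conf.*, 2017, pp. 3950–3955.

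[15] L. Liang, X. Chen, G. Luo, and K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," in *Int. Conf. Machine Learning*, 2025; arXiv:2506.04600.

[16] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Parts I and II," *IEEE Trans. Automatic Control*, vol. 11, 1966.

[17] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

[18] O. Gannot, "A frequency-domain analysis of inexact gradient methods," arXiv:1912.13494.

[19] S. Han, "Systematic design of decentralized algorithms for consensus optimization," *IEEE Control Systems Letters*, vol. 3, no. 4, pp. 966–971, 2019.

[20] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096, 2022.

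[21] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optimization*, vol. 27, no. 4, 2017.

[22] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[23] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.
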